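# The Succinctness of Residual Alternating Automata with Existential and Universal States

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating automata are attractive as a target for learning because they can be doubly-exponentially smaller than deterministic ones. Angluin, Eisenstat and Fisman showed that this remains true for residual alternating automata, and noted that the known bounds vary with the definition of alternation. For $k$ states that are each existential or universal, they quote a lower bound of about $2^{2^{k/5}}$ on the cost of determinization. The standard upper bound is the Dedekind number $D(k)$.

We show that the cost is $D(k)^{1/2+o(1)}=2^{(1+o(1))2^k/\sqrt{2\pi k}}$. The lower bound is attained by a residual automaton over two letters whose transition table contains a single $\wedge$ and a single $\vee$. The upper bound holds over every alphabet, whenever each transition is a conjunction or a disjunction of states. If states may also be negated, the cost is again asymptotically the square root of the unrestricted one, namely $2^{(1+o(1))2^{k-1}}$. Finally, with unrestricted monotone transitions, residual alternating automata can be doubly-exponentially smaller even than residual non-deterministic and universal automata.

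## 1 Introduction

A regular language can be represented by a deterministic, non-deterministic, universal or alternating finite automaton (DFA, NFA, UFA, AFA), and a learning algorithm has to commit to one of these. The algorithm $L^*$ [Angluin, 1987] returns a DFA. The algorithm $NL^*$ [Bollig *et al.*, 2009] returns an NFA that is *residual* in the sense of [Denis *et al.*, 2001]: each of its states accepts a residual of the target language. [Angluin *et al.*, 2015] carried this notion over to UFAs and AFAs and designed the algorithms $UL^*$ and $AL^*$. Following them, we write NRFA, URFA and ARFA for the residual classes.

The case for learning AFAs rests on succinctness. Theorem 1 of [Angluin *et al.*, 2015] says that ARFAs can be exponentially smaller than NRFAs and URFAs, and doubly-exponentially smaller than DFAs. [Berndt *et al.*, 2017] showed that $AL^*$ need not return a residual automaton, repaired the algorithm, and found an exponential gap between AFAs and ARFAs. In this paper we ask how large the gaps in that theorem can be.

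As footnote 3 of [Angluin *et al.*, 2015] explains, the answer depends on which transitions are allowed. With arbitrary Boolean formulas, determinizing a $k$-state automaton costs exactly $2^{2^k}$ states [Kozen, 1976; Leiss, 1981]. With monotone formulas, the cost is $2^{\Omega(2^k/\sqrt k)}$ [Chandra and Stockmeyer, 1976], and at most the number $D(k)$ of monotone functions of $k$ variables. In both models, however, a single transition may take exponentially many bits to write down.

The third model is the familiar one in which every state is existential or universal. Such an automaton has a description of $O(k^2)$ bits per letter, as an NFA does. For this model the footnote quotes [Meyer and Fischer, 1971], where $5j+2$ states force a DFA with $2^{2^j}$ states. We know of no earlier work that closes the gap between this bound and $D(k)$, or that improves the exponent of the upper bound.[^1]

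We close the gap, up to a factor $1+o(1)$ in the exponent. Call a transition *pure* if it is a conjunction or a disjunction of literals. We prove that $k$ states with pure transitions are worth, asymptotically, as much as $k-1$ states with unrestricted transitions. At this scale, losing a state means taking a square root.

| Transitions | DFA size, from the bounds above | This paper |
|---|---|---|
| Boolean | $2^{2^k}$ | |
| Boolean, pure | between $2^{2^{\lfloor (k-2)/5\rfloor}}$ and $2^{2^k}$ | $(2^{2^k})^{1/2+o(1)}$ |
| monotone | between $2^{\Omega(2^k/\sqrt k)}$ and $D(k)$ | $D(k)-2$ |
| monotone, pure | between $2^{2^{\lfloor (k-2)/5\rfloor}}$ and $D(k)$ | $D(k)^{1/2+o(1)}$ |

All three entries in the last column are attained by residual automata. The two pure entries are the main result, and the remaining one is an easy by-product. We also observe that, with unrestricted monotone transitions, the gap from ARFAs to NRFAs and URFAs is $D(k)^{1-o(1)}$. This raises the single exponential of [Angluin *et al.*, 2015] to a double one, and is optimal up to the $o(1)$ term.

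The proofs use the classical view of an AFA as a machine with $k$ one-bit registers that reads its input backwards [Kozen, 1976; Leiss, 1981]. The question then becomes how many functions such a machine can compute in place. In-place computation with arbitrary update functions is studied in [Burckel *et al.*, 2014; Gadouleau and Riis, 2015], and it is folklore that a few spare registers suffice to evaluate a DNF formula. Our lower bound manages with one spare register. The upper bound shows that this loss cannot be avoided: conjunctions and disjunctions cannot involve many registers in a computation before nearly half of all register contents have become impossible.

[^1]: See [Jirásková, 2023] for the state complexity of the Boolean model, and [Kapoutsis and Zakzok, 2021] for a comparison of definitions of alternation in the two-way setting.

## 2 Pure Alternating Automata

**Alternating automata** An AFA is a tuple $\mathcal A=(\Sigma,Q,I,\delta,F)$. The initial condition $I$ and the transitions $\delta(q,\sigma)$ are formulas built from states using $\wedge$ and $\vee$, and $F\subseteq Q$ is the set of accepting states. In a *Boolean automaton* the formulas may also use $\neg$.

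Let $k=|Q|$ and $\mathbb B=\{0,1\}$, and regard formulas as functions on $\mathbb B^k$. A letter $\sigma$ defines a map $g_\sigma:\mathbb B^k\to\mathbb B^k$ whose coordinate $q$ is $\delta(q,\sigma)$. For a word, let $g_{\sigma_1\cdots\sigma_\ell}=g_{\sigma_1}\circ\cdots\circ g_{\sigma_\ell}$. The *column* of a word $v$ is $c(v)=g_v(\chi_F)$, where $\chi_F$ is the characteristic vector of $F$. State $q$ accepts $v$ if $c(v)[q]=1$, and $\mathcal A$ accepts $v$ if $I(c(v))=1$.

**Residual automata** Let $L$ be the language of $\mathcal A$. Its *residuals* are the languages

$$u^{-1}L=\{v\mid uv\in L\}=\{v\mid (I\circ g_u)(c(v))=1\}. \tag{1}$$

The automaton is *residual* if the language of each state is a residual of $L$. The *row-index* of $\mathcal A$ is the number of residuals of $L$, which is the size of the minimal DFA. By (1), it equals the number of distinct restrictions of the functions $I\circ g_u$ to the set of columns.

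**Definition 1.** *An AFA or Boolean automaton is* pure *if each $\delta(q,\sigma)$ is a conjunction of literals or a disjunction of literals. The initial condition is unrestricted. A state is* existential *if all its transitions are such disjunctions, and* universal *if all are such conjunctions.*

In a pure automaton a state may use $\wedge$ on one letter and $\vee$ on another. Our upper bounds allow this, and our lower bounds do not need it.

**Example 1.** *For $k\ge3$ let $d=k-1$. The AFA $\mathcal W_k$ over $\{a,b\}$ has states $q_1,\dots,q_d,p$, initial condition $p$, accepting states $q_1$ and $p$, and the following transitions, where $q_{d+1}$ means $q_1$.*

| | $a$ | $b$ |
|---|---|---|
| $q_1$ | $q_2$ | $q_2$ |
| $q_2$ | $q_3$ | $q_1\vee p$ |
| $q_i$, $3\le i\le d$ | $q_{i+1}$ | $q_i$ |
| $p$ | $p\wedge q_1$ | $q_2$ |

*The state $p$ is universal and the others are existential. All but two transitions are deterministic. Nevertheless, Theorem 2 below shows that the minimal DFA for $\mathcal W_7$ has at least $D(6)-2=7{,}828{,}352$ states.*

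**Dedekind numbers** The number $D(k)$ counts the monotone functions $\mathbb B^k\to\mathbb B$, including the two constants. Logarithms are to base 2. [Kleitman and Markowsky, 1975] proved that

$$\log D(k)=\Big(1+O\big(\tfrac{\log k}{k}\big)\Big)\binom{k}{\lfloor k/2\rfloor}.$$

By Stirling's formula, the binomial coefficient is $(1+O(1/k))\,2^k\sqrt{2/(\pi k)}$. Hence, for $0\le j\le k/2$,

$$2^j\log D(k-j)=\Big(1+O\big(\tfrac{j+\log k}{k}\big)\Big)\log D(k). \tag{2}$$

**Succinctness** Let $P(k)$ be the largest row-index of a pure AFA with $k$ states, over any alphabet. Let $P^\neg(k)$ be the same quantity for pure Boolean automata.

**Theorem 1.** *As $k\to\infty$,*

$$D(k-1)-2\;\le\;P(k)\;\le\;D(k-1)^{1+O(\log^2k/k)},$$

$$2^{k-1}\;\le\;\log P^\neg(k)\;\le\;\big(1+2^{-\Omega(\sqrt k)}\big)\,2^{k-1}.$$

*The lower bounds hold for all $k\ge3$. They are witnessed by residual automata with one universal state and $k-1$ existential states, over two and four letters respectively.*

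By (2), the first line gives $P(k)=D(k)^{1/2+o(1)}=2^{(1+o(1))2^k/\sqrt{2\pi k}}$. The next section proves the theorem.

## 3 Determinizing Pure Automata

### 3.1 The Lower Bound

Let $d\ge2$. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors of $\mathbb B^d$, $e_1$ for $(1,0,\dots,0)$, and $\bigwedge x$ for $x_1\wedge\dots\wedge x_d$. Let $\rho x=(x_2,\dots,x_d,x_1)$, and let $\tau$ exchange the first two coordinates. Every permutation of the coordinates is a composition of copies of $\rho$ and $\tau$.

For a nonempty $T\subseteq[1..d]$ and $i\notin T$, the *rule* $R_{T,i}:\mathbb B^d\to\mathbb B^d$ replaces $x_i$ by $x_i\vee\bigwedge_{j\in T}x_j$ and keeps the other coordinates. For $1\le j<d$, write $R_j$ for $R_{[1..j],\,j+1}$. Let $\mathcal R_d$ be the monoid generated by $\rho,\tau,R_1,\dots,R_{d-1}$. It contains all rules, since each is conjugate to some $R_j$ by a permutation of the coordinates.

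Rules can evaluate a monotone function without setting aside a register for the result.

**Claim 1.** *(a) Every nonzero vector is $\varphi(e_1)$ for some $\varphi\in\mathcal R_d$. (b) For every nonconstant monotone $f:\mathbb B^d\to\mathbb B$ there is $\varphi_f\in\mathcal R_d$ with $\bigwedge\varphi_f(x)=f(x)$ for all $x$.*

*Proof.* For (a), use the rules $R_{\{1\},i}$ to obtain the required number of ones, and then permute.

For (b), write $f$ as a disjunction of terms $\bigwedge_{j\in T}x_j$ with each $T$ nonempty. For each term in turn, apply $R_{T,i}$ for all $i\notin T$. If $f(x)=0$, no rule changes $x$, and $x\ne\mathbf 1$ because $f(\mathbf 1)=1$. If $f(x)=1$, then $x$ satisfies some term. Rules never decrease a coordinate, so that term is still satisfied when its turn comes. The vector then becomes $\mathbf 1$ and stays so. □

We now consider $\mathcal W_k$, with $d=k-1$. Write vectors of $\mathbb B^k$ as $(x,y)$, where $x\in\mathbb B^d$ holds the values of $q_1,\dots,q_d$ and $y$ the value of $p$. Then

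$$g_a(x,y)=(\rho x,\;y\wedge x_1),\qquad g_b(x,y)=\big((x_2,\,x_1\vee y,\,x_3,\dots,x_d),\;x_2\big).$$

Let $\langle x\rangle=(x,x_1)$. A word $w$ *realizes* a map $\varphi:\mathbb B^d\to\mathbb B^d$ if $g_w\langle x\rangle=\langle\varphi(x)\rangle$ for all $x$. Realizable maps are closed under composition.

**Claim 2.** *Every map in $\mathcal R_d$ is realizable. Moreover, $g_{ba^d}(x,y)=\langle\tau x\rangle$ for all $x$ and $y$.*

*Proof.* For $j\ge1$ we have

$$g_{a^j}(x,y)=\big(\rho^jx,\;y\wedge x_1\wedge\dots\wedge x_{\min(j,d)}\big). \tag{3}$$

If $j\ge d$, the last coordinate in (3) is at most every $x_i$, so the disjunction in a subsequent $g_b$ has no effect. Thus $g_{ba^j}(x,y)=\langle\tau\rho^jx\rangle$. The case $j=d$ gives the second statement and realizes $\tau$, and the case $j=d+1$ realizes $\tau\rho$. So all permutations of the coordinates are realizable.

If $1\le j<d$, the first coordinate of $\rho^jx$ is $x_{j+1}$, and (3) gives $g_{ba^j}\langle x\rangle=\langle\tau\rho^jR_jx\rangle$. Composing with the inverse of the permutation $\tau\rho^j$ realizes $R_j$. □

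**Theorem 2.** *For $k\ge3$, the automaton $\mathcal W_k$ is residual and has row-index at least $D(k-1)-2$.*

*Proof.* Let $f$ be a nonconstant monotone function on $\mathbb B^d$. Let $w$ realize $\varphi_f\circ\tau$, and put $u_f=a^d\,w\,b\,a^d$. By Claim 2, $g_{wba^d}(x,y)=\langle\varphi_f(x)\rangle$. The initial condition reads the last coordinate, so (3) and Claim 1(b) give

$$(I\circ g_{u_f})(x,y)=f(x)\qquad\text{for all }x,y.$$

Since $\chi_F=\langle e_1\rangle$, Claims 1(a) and 2 show that $\langle x\rangle$ is a column for every $x\neq\mathbf 0$. Two distinct nonconstant monotone functions agree at $\mathbf 0$, so they differ at such an $x$. The $D(d)-2$ words $u_f$ therefore have distinct residuals.

For $f(x)=x_i$, the residual of $u_f$ is the language of $q_i$, by (1). The language of $p$ is the residual of the empty word. □

**Theorem 3.** *For $k\ge3$ there is a residual Boolean automaton over four letters, with one universal state and $k-1$ existential states, whose row-index is at least $2^{2^{k-1}}$.*

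*Proof.* Keep the states $q_1,\dots,q_d,p$ and the initial condition $p$. Let $F=\emptyset$, and define the letters $r,t,a,b$ by

$$g_r(x,y)=(\rho x,y),\qquad g_t(x,y)=(x\oplus e_1,y),$$
$$g_a(x,y)=(x,\textstyle\bigwedge x),\qquad g_b(x,y)=\big((x_1\vee y,\dots,x_d\vee y),y\big).$$

Using $r$ and $t$ we can *translate* by any $z\in\mathbb B^d$, that is, map $(x,y)$ to $(x\oplus z,y)$. In particular, every $(x,0)$ is a column.

Given $z$, translate by $z\oplus\mathbf 1$, apply $g_a$, translate back, and apply $g_b$. Whatever $y$ was, this replaces $x$ by $\mathbf 1$ if $x=z$, and keeps $x$ otherwise. Call this operation *lifting* $z$.

Let $f:\mathbb B^d\to\mathbb B$ be any function with a true point $z_0$, and let $z_1=z_0\oplus\mathbf 1$. Translate by $z_1$, lift $z\oplus z_1$ for every true point $z$, and apply $g_a$. A false point $x$ becomes $x\oplus z_1\ne\mathbf 1$ and is never lifted, so the last coordinate is now $f(x)$. For the constant $0$, lift every vector and then apply $g_t$ followed by $g_a$.

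Every function of $x$ is thus of the form $I\circ g_u$. The bound and residuality follow as in Theorem 2. □

### 3.2 The Upper Bound

We must count the functions $I\circ g_u$ over words $u$ of arbitrary length. The idea is to follow the image of $\mathbb B^k$ as the maps of the letters are applied. As long as few registers have taken part in the computation, there are few possibilities for the map computed so far. Once many have taken part, the image can be covered by pieces amounting to little more than half the cube, and this limits every continuation.

**Layers** A *layer* is a map $g:\mathbb B^k\to\mathbb B^k$ whose coordinates, called *gates*, are conjunctions or disjunctions of literals on distinct inputs. Empty gates, which are constants, are allowed. Every $g_\sigma$ of a pure automaton is a layer, and there are at most $(2\cdot3^k)^k$ layers.

A gate *reads* the inputs that occur in it. We regard a one-literal gate as a conjunction. Each input read by a gate then has one value that *forces* the gate, to $0$ for a conjunction and to $1$ for a disjunction. A layer *passes* input $i$ if exactly one gate reads $i$ and that gate reads nothing else. Otherwise the layer *uses* $i$.

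A *subcube of codimension $j$* is obtained by fixing $j$ coordinates, and its *volume* is $2^{-j}$.

The first claim says that using a register whose value is still unconstrained at least halves the excess of the image size over $2^{k-1}$.

**Claim 3.** *Let $S\subseteq\mathbb B^k$ be closed under flipping coordinate $i$, and let $g$ be a layer that uses $i$. Then $|g(S)|\le |S|/2+2^{k-2}$.*

*Proof.* Let $S^\beta=\{x\in S\mid x_i=\beta\}$, so that $|S^\beta|=|S|/2$. There are four cases.

If no gate reads $i$, then $g(S)=g(S^0)$.

Suppose exactly one gate reads $i$. It then reads another input $i'$ too. Let $\beta$ be the value of $x_i$ that forces it, and let $C$ be the subcube of codimension 2 on which neither $x_i$ nor $x_{i'}$ forces it. If $x\in S\setminus(S^\beta\cup C)$, then $x_{i'}$ forces the gate, so flipping $x_i$ does not change $g(x)$. Hence $g(S)\subseteq g(S^\beta)\cup g(C)$.

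Suppose some value $\beta$ of $x_i$ forces two gates. Then $g(S^\beta)$ lies in a subcube of codimension 2, and $|g(S^{1-\beta})|\le|S|/2$.

In the remaining case exactly two gates read $i$, one forced by $x_i=0$ and the other by $x_i=1$. One of them is always forced, so together they take at most three pairs of values. Partition $S$ according to the values of the other $k-2$ gates. Each nonempty class is closed under flipping $x_i$, so it has size $2j$ for some $j\ge1$. Its image has size at most $\min(2j,3)\le j+1$. Summing over the at most $2^{k-2}$ classes gives the bound. □

**Covers** For monotone functions the size of the image is not enough, since a small set such as the middle level of the cube already carries $D(k)^{1-o(1)}$ of them. We need the image to be covered by pieces of high dimension.

A *$g$-cover* of $S\subseteq\mathbb B^k$ consists of subcubes $C_1,C_2,\dots$ and $C'_1,C'_2,\dots$ such that

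$$S\subseteq\bigcup_j C_j\;\cup\;\bigcup_j g(C'_j).$$

Its *volume* is the sum of the volumes of all these subcubes, and its *depth* is their largest codimension. The next claim deals with a layer that uses many registers at once.

**Claim 4.** *Let $s\ge14$. If a layer $g$ uses at least $30s$ inputs, then $g(\mathbb B^k)$ has a $g$-cover of depth at most $s$ and volume at most $\frac12+2^{-s}$.*

*Proof.* We give a cover in each of five situations.

(i) *Some input $i$ is read by no gate.* The image is $g(\{x\mid x_i=0\})$.

(ii) *Two one-literal gates read the same input.* Their values are always equal or always opposite, so the image lies in two subcubes of codimension 2.

(iii) *Some gate reads at least $s$ inputs.* Choose $s$ of them, and let $C$ be the subcube of codimension $s$ on which none of them forces the gate. The image is covered by $g(C)$ and the subcube of codimension 1 in which this gate has its forced value.

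(iv) *Some input $i$ is read by at least $2s$ gates.* Some value $\beta$ of $x_i$ forces $s$ of them. The image is covered by a subcube of codimension $s$ together with $g(\{x\mid x_i\ne\beta\})$.

(v) *There are seven distinct gates and seven pairwise disjoint pairs of inputs such that the $j$-th gate reads both inputs of the $j$-th pair.* Call the value $1$ of a conjunction, or $0$ of a disjunction, its *rare* value. The $j$-th gate can take its rare value only if the $j$-th pair has the one assignment, out of four, in which neither input forces it.

The outputs in which at most two of the seven gates have their rare value are covered by subcubes $C_j$ of codimension 7. All other outputs come from inputs in which at least three pairs have their non-forcing assignment, and these inputs are covered by subcubes $C'_j$ of codimension 14. The total volume is

$$\Pr[\mathrm{Bin}(7,\tfrac12)\le2]+\Pr[\mathrm{Bin}(7,\tfrac14)\ge3]=\frac{29}{128}+\frac{3991}{16384}<\frac12 .$$

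It remains to show that if none of (i)–(v) holds, then $g$ uses fewer than $30s$ inputs. Call a gate *wide* if it reads at least two inputs. Since (i) and (ii) fail, every used input is read by a wide gate.

Choose a maximal family of distinct wide gates, each with a pair of its inputs, such that the pairs are disjoint. Let $X$ be the union of the pairs. Since (v) fails, the family has at most six gates and $|X|\le12$. Since (iii) fails, these gates read fewer than $6s$ inputs, including those of $X$.

By maximality, any other wide gate reads at most one input outside $X$, and hence at least one in $X$. Since (iv) fails, there are fewer than $24s$ such gates. So fewer than $6s+24s$ inputs are used. □

**From layers to words** Fix $s\ge14$ and $K=30s^2$, and assume $K\le k$. An input $i$ is *intact* in a map $G:\mathbb B^k\to\mathbb B^k$ if one coordinate of $G$ equals $x_i$ or $\neg x_i$, and no other coordinate depends on $x_i$. That coordinate is the *position* of $i$. Distinct intact inputs have distinct positions, and the image of $G$ is closed under flipping each position. We call $G$ *local* if at least $k-K$ inputs are intact in it.

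**Claim 5.** *Let $g_1,\dots,g_\ell$ be layers and let $G_t=g_t\circ\dots\circ g_1$, with $G_0$ the identity. Either $G_\ell$ is local, or there is $t\in[1..\ell]$ such that $G_{t-1}$ is local and $G_t(\mathbb B^k)$ has a $g_t$-cover of depth at most $K$ and volume at most $\frac12+2^{-s}$.*

*Proof.* We define sets $J_t$ of inputs that are intact in $G_t$. Let $J_0=[1..k]$, and let $J_t$ consist of those $i\in J_{t-1}$ whose position in $G_{t-1}$ is passed by $g_t$. By the definition of passing, such an $i$ is intact in $G_t$. Moreover, $|J_{t-1}\setminus J_t|$ is at most the number of inputs used by $g_t$.

Call step $t$ *active* if $J_t\ne J_{t-1}$. Let $S_t=G_t(\mathbb B^k)$ and $\eta_t=|S_t|/2^k-\frac12$. Then $\eta_0=\frac12$, and $\eta_t\le\eta_{t-1}$ at every step. At an active step Claim 3 applies to $S_{t-1}$ and gives $\eta_t\le\eta_{t-1}/2$. Thus $\eta_t\le2^{-s}$ after $s$ active steps.

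Let $t$ be the first step that uses at least $30s$ inputs or is the $s$-th active step. Before it there are fewer than $s$ active steps, each removing fewer than $30s$ inputs, so $G_{t-1}$ is local. If there is no such $t$, then $G_\ell$ is local for the same reason.

If $g_t$ uses at least $30s$ inputs, Claim 4 provides the cover, as $S_t\subseteq g_t(\mathbb B^k)$. Otherwise $t$ is the $s$-th active step and $|J_t|\ge k-K$. Then $S_t$ is closed under flipping each of $k-K$ coordinates. It is therefore a disjoint union of subcubes of codimension $K$, of total volume $\frac12+\eta_t\le\frac12+2^{-s}$. □

**Theorem 4.** *Let $s\ge14$ and $K=30s^2\le k$. The row-index $n$ of a pure automaton with $k$ states satisfies*

$$\log n\le\big(\tfrac12+2^{-s}\big)\,2^K\log\Phi(k-K)+K2^K+O(k^2),$$

*where $\Phi(j)=D(j)$ for an AFA and $\Phi(j)=2^{2^j}$ for a Boolean automaton. The implied constant is absolute.*

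*Proof.* By (1), it suffices to count the functions $I\circ g_u$. A local map is specified by $k-K$ intact inputs, their positions and signs, and $K$ functions of the other $K$ inputs. So the number of local maps is at most

$$A=2^k(2k)^k\,2^{K2^K},$$

and at most $A$ functions come from words for which $g_u$ is local.

For any other word, apply Claim 5 to its layers, listed from the last letter to the first. This gives $I\circ g_u=h\circ g\circ G$, where $G$ is local, $g$ is a layer of the automaton, the image of $g\circ G$ has a $g$-cover as in the claim, and $h$ is $I$ composed with the remaining layers. There are at most $A\,(2\cdot3^k)^k$ such pairs $(g,G)$.

Fix a pair and one cover for it. Subdivide the subcubes so that all have codimension exactly $K$. There are then at most $(\frac12+2^{-s})2^K$ of them. The function $h\circ g\circ G$ is determined by the values of $h$ on the image of $g\circ G$. These values are determined by the restrictions of $h$ to the subcubes $C_j$ and of $h\circ g$ to the subcubes $C'_j$.

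Each restriction is a function of $k-K$ variables. For an AFA it is monotone, because $h$ and $g$ are. So each has at most $\Phi(k-K)$ possibilities, and

$$n\le A+A\,(2\cdot3^k)^k\;\Phi(k-K)^{(1/2+2^{-s})2^K}.$$

Taking logarithms gives the bound. □

*Proof of Theorem 1.* The lower bounds are Theorems 2 and 3. For the upper bounds let $k$ be large.

For AFAs, apply Theorem 4 with $s=\lceil\log k\rceil$. Then $K=O(\log^2k)$, and the additive terms are $2^{O(\log^2k)}$, which is negligible. Applying (2) with $j=K$ and with $j=1$ gives

$$\log P(k)\le\big(1+O(\log^2k/k)\big)\log D(k-1).$$

For Boolean automata, take $s=\lfloor\sqrt{k/60}\rfloor$, so that $K\le k/2$. Then

$$\log P^\neg(k)\le2^{k-1}+2^{k-s}+k2^{k/2}+O(k^2)=\big(1+2^{-\Omega(\sqrt k)}\big)2^{k-1}.\qquad\square$$

## 4 Unrestricted Transitions

The square root disappears once a transition may be the disjunction of one state and one conjunction of states.

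**Theorem 5.** *For $k\ge2$, the largest row-index of a $k$-state AFA is exactly $D(k)-2$. It is attained by an ARFA over $k+1$ letters.*

*Proof.* Formulas contain no constants, so every $I\circ g_u$ is a nonconstant monotone function. This gives the upper bound.

For the lower bound, let the letters act on $\mathbb B^k$ as $\rho,\tau,R_1,\dots,R_{k-1}$. Let $I$ be the conjunction of all states and $\chi_F=e_1$. By Claim 1 with $d=k$, all nonzero vectors are columns, and all nonconstant monotone functions have the form $I\circ g_u$. These functions give distinct residuals. They include the coordinate functions, so the automaton is residual. □

We turn to the comparison with NRFAs and URFAs. The proof combines two standard ideas: coding configurations in the middle level of the cube, and the fact that an NRFA needs a state for each residual that is not a union of others [Denis *et al.*, 2001].

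**Theorem 6.** *For every $k\ge2$ there is a $k$-state ARFA over two letters such that every equivalent NRFA and every equivalent URFA has at least $D(k)^{1-O(\log k/k)}$ states. Conversely, every $k$-state AFA has an equivalent NRFA and URFA with fewer than $D(k)$ states.*

*Proof.* The minimal DFA is both an NRFA and a URFA, so the second statement follows from Theorem 5.

Let $\Lambda$ be the set of vectors in $\mathbb B^k$ with $\lfloor k/2\rfloor$ ones, and let $N=|\Lambda|$. Each set $\Lambda_i=\{x\in\Lambda\mid x_i=1\}$ has size $r=N\lfloor k/2\rfloor/k$, and $0<r<N$. Since $\Lambda$ is an antichain, every permutation $\pi$ of $\Lambda$ is the restriction of the monotone map whose $i$-th coordinate is

$$\bigvee_{z\in\pi^{-1}(\Lambda_i)}\ \bigwedge_{j:\,z_j=1}x_j .$$

Let the two letters act in this way as two generators of the symmetric group on $\Lambda$. Choose $\chi_F\in\Lambda$, and let $I$ be the first state.

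The set of columns is $\Lambda$. The restrictions of the functions $I\circ g_u$ to it are the indicators of the sets $\pi^{-1}(\Lambda_1)$, that is, of all $r$-element subsets of $\Lambda$. These include every $\Lambda_i$, so the automaton is residual. Its language has $\binom Nr$ residuals. They are pairwise incomparable, and none is $\emptyset$ or $\Sigma^*$.

In an NRFA, each residual is a union of languages of states, and these languages are residuals themselves. By incomparability, each residual must be the language of a state. The same argument with intersections applies to a URFA. Finally, $r/N=\frac12-O(1/k)$, so with $H$ the binary entropy function,

$$\log\binom Nr\ge N\,H(r/N)-\log(N+1)=\big(1-O(1/k^2)\big)N .$$

The Kleitman–Markowsky estimate completes the proof. □

## 5 Discussion

Requiring residuality can make an individual AFA exponentially larger [Berndt *et al.*, 2017], but it does not reduce the largest possible saving over DFAs. This holds exactly for unrestricted monotone transitions, and up to a factor $1+o(1)$ in the exponent for pure ones. To the same precision, pure AFAs gain nothing from large alphabets or from having more than two branching transitions.

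For learning, these results give the range of a parameter in the analysis of $AL^*$. Theorem 5 of [Angluin *et al.*, 2015] bounds the number of equivalence queries by the column-index, which is at most $2^k$ for a $k$-state target. Its bound on membership queries also involves the row-index, whose worst case is given by Theorems 1 and 5 above. We make no claim that $AL^*$ meets that bound.

The algorithms $L^*$ and $NL^*$, on the other hand, ask at least one membership query for each state they return. So $L^*$ needs at least $D(k-1)-2$ queries on $\mathcal W_k$, whose transition table has only $2k+2$ occurrences of states. On the automata of Theorem 6, the algorithm $NL^*$ of [Bollig *et al.*, 2009] needs $D(k)^{1-o(1)}$ queries.

Three questions remain open. The first is the size of the ratio $P(k)/D(k-1)$, which Theorem 1 bounds only by $D(k-1)^{o(1)}$. The second is whether pure ARFAs can force $D(k)^{1/2-o(1)}$ states in an NRFA, since the transitions in Theorem 6 are far from pure. The third is whether the exponent $\frac12$ persists when transitions are arbitrary monotone formulas of bounded size. Claim 3 relies on each input of a gate being able to force it, which already fails for the majority of three states.
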